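# Off-Policy Intervals and Two-Variable Linear Programs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz value iteration (Tang et al., 2020) bounds the reward of a policy by optimizing over the Lipschitz Q-functions that agree with logged data. Each sweep takes quadratic time, and the number of sweeps grows with the horizon. When the dynamics and the target policy are deterministic, the underlying linear program has two variables per inequality. We show that **every** linear program with two variables per inequality can be solved to accuracy $\varepsilon$ in time $m^{1+o(1)}\operatorname{polylog}(W/\varepsilon)$, where $m$ is its size and $W$ bounds its data and variables. The same bound holds for sums of convex functions of two-variable linear forms. Consequently, discounted deterministic Markov decision processes and generalized minimum-cost flows can be solved to high accuracy in almost-linear time. In bounded doubling dimension, so can Lipschitz off-policy intervals, with exact or noisy rewards, at the price of an arbitrarily small fixed increase of the Lipschitz constant. The dependence on the horizon is polylogarithmic. The proof is a reduction to polylogarithmically many ordinary minimum-cost flow problems.

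## 1 Introduction

In many applications of reinforcement learning, a policy has to be assessed from logged data before it can be deployed. Off-policy interval estimation provides upper and lower bounds on its reward. Tang et al. (2020) obtain such bounds in deterministic environments, assuming only that the Q-function is Lipschitz.

These intervals shrink slowly with the sample size $n$, so they need large data sets. However, Lipschitz value iteration spends order $n^2$ operations per sweep, and its convergence guarantee calls for order $1/(1-\gamma)$ sweeps. Its authors therefore subsample, which loosens the bounds. We ask whether the interval can be computed in roughly the time needed to read the data, at any horizon.

The obstacle is a classical one. A Lipschitz constraint bounds a difference $q_i-q_j$, and programs with difference constraints are dual to network flow. A Bellman constraint bounds $q_i-\gamma q_j$. Its dual is a *generalized* flow, whose amount changes as it crosses an arc. The almost-linear-time flow algorithm of Chen et al. (2022) does not cover such flows.

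We remove this obstacle for arbitrary coefficients, in two steps. First, when the constraints have no constant terms, one ordinary flow computation closes a constant fraction of the duality gap within a narrow multiplicative box. Second, we handle constant terms by an iteration that maintains a pointwise upper bound on a regularized optimizer. Each step makes first-order progress, while the upper bound suffers only a second-order error.

**Related Work** Lipschitz bounds and programs for batch reinforcement learning appear in Pazis and Parr (2011) and Fonteneau et al. (2013). Jiang and Huang (2020) and Feng et al. (2021) study intervals for other function classes. Our interval for noisy rewards follows the construction of Donoho (1994), which Armstrong and Kolesár (2021) applied to Lipschitz treatment effects. Our contribution there is the running time.

For problems with $m$ constraints and $N$ variables, deterministic MDPs with a uniform discount can be solved exactly in time $O(mN)$ (Madani et al., 2010). Feasibility with two variables per inequality is strongly polynomial (Megiddo, 1983; Hochbaum and Naor, 1994), and so is optimization (Dadush et al., 2024). For high-accuracy lossy generalized flow, interior point methods give $\widetilde O(m^{3/2})$ (Daitch and Spielman, 2008) and $\widetilde O(m\sqrt N)$ (Lee and Sidford, 2014). The best bound known to us is $\widetilde O(m+N^{3/2})$ (Jiang et al., 2025), which is nearly linear only on dense instances. Our bound is almost linear at every density.

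Several ingredients are borrowed. Treating logarithms of gains as costs goes back to Truemper (1977) and Goldberg et al. (1991). We remove signs by the doubling used in Hochbaum et al. (1993). Our outer loop is iterative refinement in the sense of Adil et al. (2019). The pointwise bound uses the truncation method of De Giorgi (1957) and the perturbation argument of Ekeland (1974).

## 2 Background and Problem Settings

**Markov Decision Process** Let $x=(s,a)$ range over a metric space with distance $d$. The transitions and the target policy $\pi$ are deterministic, and $\gamma\in(0,1)$ is the discount factor. We write $R[Q]$ for the mean of $Q$ under the initial state-action distribution, which is given by at most $n$ weighted points. The reward of $\pi$ is $R^\pi=R[Q^\pi]$.

**Black Box Off-Policy Interval Estimation** We observe $(x_i,r_i,s_i')_{i=1}^n$ and put $x_i'=(s_i',\pi(s_i'))$. The upper bound of Tang et al. (2020) is

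$$
\overline R_\eta=\sup\big\{R[Q]:\ \|Q\|_{\rm Lip}\le\eta,\quad Q(x_i)\le r_i+\gamma Q(x_i')\ \ \forall i\big\}.\tag{1}
$$

The lower bound $\underline R_\eta$ is the infimum under the reversed Bellman inequalities. If $Q^\pi$ is $\eta$-Lipschitz, then $R^\pi\in[\underline R_\eta,\overline R_\eta]$.

**Minimum-Cost Circulation** We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. Our main theorem uses one external result.

**Fact 2.1** (Chen et al., 2022; Bernstein et al., 2022). *Consider a directed graph with $m$ arcs, integer capacities $r_a\in[0,U]$ and integer costs $\ell_a\in[-U,U]$, where $U\ge2$. In expected time $m^{1+o(1)}\log^2U$ one can find a circulation $0\le g\le r$ and potentials $p$ such that*

$$
g_a(p_i-p_j-\ell_a)=r_a(p_i-p_j-\ell_a)_+\qquad\text{for every arc }a=(i,j).\tag{2}
$$

The first paper supplies a minimum-cost circulation. The second supplies shortest-path potentials in its residual graph. The output can be checked, so failed runs can be repeated. By (2), $p$ minimizes $\sum_a r_a(p_i-p_j-\ell_a)_+$. We call one use of Fact 2.1 a *flow call*.

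**Model of Computation** Outside flow calls we count real arithmetic operations, including $\exp$, $\log$, rounding to integers of polylogarithmic length, and evaluations of the given convex functions. Running times are in expectation. A $\zeta$-minimizer is a feasible point whose value is within $\zeta$ of the minimum.

## 3 Main Method

### 3.1 Motivation and Optimization Framework

Only finitely many values of $Q$ matter in (1), and each constraint involves two of them. We therefore study the objective

$$
\Phi(q)=\sum_{e=1}^m\phi_e\big(a_eq_{i(e)}+a_e'q_{j(e)}\big),\qquad q\in[-W,W]^N,\tag{3}
$$

with $N\le 2m$. We abbreviate $i(e),j(e)$ to $i,j$ and allow $i=j$.

**Theorem 3.1.** *Let $W\ge2$ and $\varepsilon\in(0,1)$. Suppose $|a_e|,|a_e'|\le W$ and each $\phi_e:\mathbb R\to\mathbb R$ is convex and $W$-Lipschitz. For some $P=\operatorname{polylog}(mW/\varepsilon)$, an $\varepsilon$-minimizer of (3) can be found with $mP$ operations and $P$ flow calls, each with at most $mP$ arcs and $P$-bit data. The total time is*

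$$m^{1+o(1)}\operatorname{polylog}(W/\varepsilon).$$

**Corollary 3.2.** *Let $A\in\mathbb R^{m\times N}$ have at most two nonzero entries per row. In (a) and (b), suppose that the program is feasible and all its data are bounded by $W$. Each task then takes time $(m+N)^{1+o(1)}\operatorname{polylog}(W/\varepsilon)$.*

*(a) For $\min\{c^\top q: Aq\le b,\ \|q\|_\infty\le W\}$, find $q$ in the box with $Aq\le b+\varepsilon\mathbf 1$ and $c^\top q\le\mathrm{OPT}+\varepsilon$.*

*(b) For $\min\{c^\top f:A^\top f=b,\ 0\le f\le u\}$, find $0\le f\le u$ with $\|A^\top f-b\|_1\le\varepsilon$ and $c^\top f\le\mathrm{OPT}+\varepsilon$. This includes generalized minimum-cost flow, with both gains and losses.*

*(c) Consider a deterministic MDP with $m$ state-action pairs, rewards in $[-1,1]$ and action-dependent discounts at most $\gamma<1$. Its optimal values can be found to uniform error $\varepsilon$ in time $m^{1+o(1)}\operatorname{polylog}\frac{2}{\varepsilon(1-\gamma)}$.*

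The rest of this section describes the method. All proofs are in the appendix.

### 3.2 Optimization of Homogeneous Objectives

We first treat objectives without constant terms, on a narrow box.

**Proposition 3.3.** *Let $0<\delta\le1/10$ and $0<\zeta\le1\le U$. Let*

$$H(\xi)=b^\top\xi+\sum_{e=1}^m(A_e\xi_i-B_e\xi_j)_+,\qquad\xi\in[e^{-\delta},1]^N,$$

*have coefficients bounded by $U$. Put $J=\log\frac{(m+N)U}{\delta\zeta}$. A $\zeta$-minimizer can be found with $O((m+N)J)$ operations and $O(J)$ flow calls, each with $O(m+N)$ arcs and $O(J)$-bit data.*

In the coordinates $p=\log\xi$, each hinge has its kink where $p_i-p_j$ equals a constant. The change of coordinates also distorts the slopes, so applying it directly to $H$ would not give high accuracy. We apply it to the duality gap. The gap is a sum of nonnegative terms, and the distortion changes it only by a constant factor.

### 3.3 Upper Bound Iteration

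Constant terms, such as the rewards in (1), destroy homogeneity. Iterative refinement reduces Theorem 3.1 to approximating the following program within a logarithmic factor:

$$
\min_{y\ge0}\ b^\top y\qquad\text{s.t.}\qquad t_e(y):=\alpha_ey_i-\alpha_e'y_j\le1\quad(e=1,\dots,m).\tag{4}
$$

Here $L$ is an integer above a sufficiently large absolute constant, and we assume:

- $\alpha_e,\alpha_e'\ge0$, and $m,N,|b_v|,\alpha_e,\alpha'_e\le2^L$;
- for each $v$, one of the constraints is $y_v/\bar y_v\le1$, with $0<\bar y_v\le2^L$.

Define

$$\psi(s)=s_+^L,\qquad\Psi(y)=\sum_e\psi(t_e(y)),\qquad K(y)=\Psi(y)^{1/L},\qquad F(y)=b^\top y+\Psi(y).$$

Fix a minimizer $y^*$ of $F$ over $y\ge0$. Our iteration maintains a vector $w\ge y^*$. Its parameters are

$$\delta=L^{-9},\qquad\sigma=2^{-5L},\qquad\kappa=L^5\delta^2,\qquad s_0=2^{-10}.$$

Let $\hat\psi$ interpolate $\psi$ linearly at $0$ and at the points $s_0e^{k\delta}$, $k\ge0$, up to the first one beyond $2^{4L}$. It vanishes on negative numbers and continues linearly after the last point.

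For $w>0$, put $\bar\xi_e(y)=\frac12(y_i/w_i+y_j/w_j)$. On the box $e^{-\delta}w\le y\le w$, define

$$
G_w(y)=b^\top y+\sum_e\bar\xi_e(y)\,\hat\psi\!\left(\frac{t_e(y)}{\bar\xi_e(y)}\right)+2\sigma\sum_v\Big(1-\frac{y_v}{w_v}\Big).\tag{5}
$$

Each hinge $(s-c)_+$ of $\hat\psi$ becomes the homogeneous hinge $(t_e(y)-c\,\bar\xi_e(y))_+$. Thus Proposition 3.3 applies in the coordinates $\xi_v=y_v/w_v$.

> **Algorithm 1: Upper Bound Iteration**
>
> **Input:** program (4) and $L$.
>
> **Initialize:** $w^0=2^{L+4}\mathbf 1$.
>
> **For** $k=0,\dots,L^{12}-1$: find a $\delta^2\sigma$-minimizer $y^k$ of $G_{w^k}$ on its box, and set $w^{k+1}=(1+\kappa)y^k$.
>
> **Return:** the vector $w^k/K(w^k)$, $0\le k\le L^{12}$, with the smallest objective in (4).

### 3.4 Convergence Analysis

Write $-\Delta^\circ$ for the optimal value of (4). The first result shows that the upper bound remains valid.

**Theorem 3.4.** *Suppose $w>0$ and $y^*\le w\le2^{L+5}\mathbf 1$. Every $\delta^2\sigma$-minimizer $y'$ of $G_w$ satisfies $(1+\kappa)y'\ge y^*$.*

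A coordinate can decrease by a fraction of about $\delta$ in one step. The correction $\kappa$ is of order $\delta^2$, up to powers of $L$. This difference gives convergence.

**Theorem 3.5.** *Algorithm 1 returns a feasible point $y$ of (4). If $\Delta^\circ\ge2^{-L}$, then $b^\top y\le-\Delta^\circ/(64L)$. The algorithm uses $mL^{O(1)}$ operations and $L^{O(1)}$ flow calls, each with $mL^{O(1)}$ arcs and $L^{O(1)}$-bit data.*

## 4 Practical Considerations

### 4.1 Accelerating with Sparse Graphs

Let $Z$ consist of the points $x_i$, the points $x_i'$ and the initial points. A *$c$-spanner* is a graph on $Z$, with edge lengths $d$, whose path metric is at most $c\,d$. For fixed $c>1$ and bounded doubling dimension, one with $O(n)$ edges can be built in expected time $O(n\log n)$ (Har-Peled and Mendel, 2006). We impose Lipschitz constraints only on its edges and keep every Bellman constraint.

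**Proposition 4.1.** *Suppose we are given a $c$-spanner with $M$ edges, and that its diameter, $\eta$ and all $|r_i|$ are at most $W\ge2$. In time $(M+n)^{1+o(1)}\operatorname{polylog}\frac{W}{\varepsilon(1-\gamma)}$ we can compute $R^-$ and $R^+$ with*

$$\underline R_{c\eta}-\varepsilon\le R^-\le\underline R_\eta,\qquad\overline R_\eta\le R^+\le\overline R_{c\eta}+\varepsilon.$$

On the same sparse graph, the standard bound for value iteration is $\widetilde O(n/(1-\gamma))$, and the interior point bound above is $\widetilde O(n^{3/2})$.

### 4.2 On Noisy Rewards

Put $(DQ)_i=Q(x_i)-\gamma Q(x_i')$. Suppose that, given all the points, the errors $r_i-(DQ^\pi)_i$ are independent, centered and $\varsigma$-sub-Gaussian. Let $\mathcal Q$ be the set of $Q\in[-W,W]^Z$ that are $\eta$-Lipschitz along the spanner edges, and assume $Q^\pi|_Z\in\mathcal Q$. Define

$$\Omega(\rho)=\max\{R[Q]:Q\in\mathcal Q,\ \|DQ\|_2\le\rho\}.$$

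**Proposition 4.2.** *Let $0<\alpha\le1/10$ and $\rho=\varsigma\sqrt{2\log(2/\alpha)}$, with $1/W\le\rho\le W$. In time $(M+n)^{1+o(1)}\operatorname{polylog}(W/\varepsilon)$ we can compute a $(1-\alpha)$-confidence interval for $R^\pi$ of half-length at most $2\Omega(\rho)+\varepsilon$. Under $\mathcal N(0,\varsigma^2)$ errors, every such interval valid over $\mathcal Q$ has worst-case expected length at least $c_\alpha\Omega(\rho)$, where $c_\alpha>0$ depends only on $\alpha$.*

## 5 Conclusion

Up to polylogarithmic factors, high-accuracy optimization with two variables per inequality is no harder than ordinary minimum-cost flow. This removes both the quadratic cost and the polynomial horizon dependence from Lipschitz off-policy intervals in bounded doubling dimension.

The result has three limitations. The powers of $L$ are large, so the method as stated is not practical. We obtain additive accuracy in a bounded box, not exact solutions. Finally, a randomized target policy, which Tang et al. allow, puts more than two variables in a Bellman constraint. Our theorem does not cover that case or general stochastic MDPs.

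# Appendix

## A Proofs

We use numerical inequalities that hold for all large $L$ without comment.

### A.1 Homogeneous Objectives

**Proof of Proposition 3.3.**

*Normal form.* A hinge whose argument does not change sign on the box is linear there, and we absorb it into $b$. After possibly exchanging $i$ and $j$, every other hinge is $u_e(\xi_i-\gamma_e\xi_j)_+$ with $0<u_e\le U$ and $\ell_e:=\log\gamma_e\in[-\delta,\delta]$.

Let $\nu$ be the largest number of the form $\delta/k$, $k\in\mathbb N$, that is at most $c\zeta/((m+N)U)$, for a small absolute constant $c$. Round each $\ell_e$ to a multiple of $\nu$ and redefine $\gamma_e=e^{\ell_e}$. This changes $H$ by at most $\zeta/4$, so it suffices to find a $\zeta/2$-minimizer of the rounded function.

*The duality gap.* For $0\le f\le u$, define $\beta$ and $P(f)$ by

$$\beta^\top\xi=b^\top\xi+\sum_ef_e(\xi_i-\gamma_e\xi_j),\qquad P(f)=\min_{\xi\in[e^{-\delta},1]^N}\beta^\top\xi.$$

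Then

$$
\begin{aligned}
H(\xi)-P(f)={}&\sum_e\big[(u_e-f_e)(\xi_i-\gamma_e\xi_j)_++f_e(\xi_i-\gamma_e\xi_j)_-\big]\\
&+\sum_v\big[(\beta_v)_+(\xi_v-e^{-\delta})+(\beta_v)_-(1-\xi_v)\big].
\end{aligned}\tag{6}
$$

In particular, $P(f)\le\min H$.

*The flow problem.* Let $\lfloor\cdot\rfloor$ denote rounding down to a multiple of $\nu$. For $p\in[-\delta,0]^N$, put $s_e(p)=p_i-p_j-\ell_e$ and

$$
\begin{aligned}
M_e(p)&=\lfloor u_e-f_e\rfloor\, s_e(p)_++\lfloor f_e\rfloor\, s_e(p)_-,\\
M_v(p_v)&=\lfloor(\beta_v)_+\rfloor(p_v+\delta)+\lfloor(\beta_v)_-\rfloor(-p_v).
\end{aligned}
$$

Let $M(p)$ be the sum of all these terms. Applying the mean value theorem to each term of (6) gives

$$H(e^p)-P(f)\le2M(p)+O((m+N)\nu).\tag{7}$$

Add a root vertex with $p_0=0$. On the box, $M$ is a sum of terms $r_a(p_i-p_j-\ell_a)_+$, each of which we regard as an arc. Enforce the box by the further terms $r(p_v-p_0)_+$ and $r(p_0-p_v-\delta)_+$, where $r$ exceeds the sum of all other capacities by $\nu$. All capacities and costs are multiples of $\nu$. One flow call therefore gives a minimizer $p^*$ of $M$ on the box, together with a circulation.

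Let $g_e$ be the net flow from $i$ to $j$ on the two arcs of $e$, and put $d_v=\sum_{i(e)=v}g_e-\sum_{j(e)=v}g_e$. Then $-f_e\le g_e\le u_e-f_e$, $\sum_vd_v=0$, and

$$g_es_e(p^*)=M_e(p^*),\qquad M_v(p_v)+d_v(p_v-p_v^*)\ge M_v(p_v^*)\quad\forall p_v\in[-\delta,0].\tag{8}$$

The equality is (2). For the inequality, sum $g_a(p_i-p_j-\ell_a)$ over the arcs between $v$ and the root. The sum is an affine minorant of $M_v$ on $[-\delta,0]$. It is tight at $p_v^*$ by (2), and its slope is $-d_v$ by flow conservation.

*The update.* Put $\xi^*=e^{p^*}$ and

$$f_e'=f_e+\frac{g_e}{2\xi_i^*}.$$

Since $2\xi_i^*\ge1$, we have $0\le f'\le u$. Let $\beta'$ correspond to $f'$. For any $\xi=e^p$ in the box, put $z_v=\xi_v/\xi_v^*$. Then

$$\frac{\xi_i-\gamma_e\xi_j}{\xi_i^*}=(z_i-z_j)+z_j\big(1-e^{-s_e(p^*)}\big).$$

The second sum in (6) equals $\beta^\top\xi-P(f)$, and its $v$-th term is at least $e^{-\delta}M_v(p_v)$. Using $\sum_vd_v=0$, we obtain

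$$
\beta'^\top\xi-P(f)\ge\frac12\sum_eg_ez_j\big(1-e^{-s_e(p^*)}\big)+\sum_v\Big[\frac{d_v}2(z_v-1)+e^{-\delta}M_v(p_v)\Big].
$$

Since $|s_e|\le2\delta$, we have $z_j(1-e^{-s_e(p^*)})=k_es_e(p^*)$ for some $k_e\ge e^{-3\delta}\ge1/2$. By (8), edge $e$ contributes at least $M_e(p^*)/4$.

Similarly, $z_v-1=k_v(p_v-p_v^*)$ for some $k_v\in[e^{-\delta},e^\delta]$. Since $e^{-\delta}\ge k_v/2$ and $M_v\ge0$, (8) shows that vertex $v$ contributes at least $k_vM_v(p_v^*)/2\ge M_v(p_v^*)/4$.

Minimizing over $\xi$ and applying (7) yields

$$P(f')-P(f)\ge\tfrac18\big(H(\xi^*)-P(f)\big)-O((m+N)\nu).$$

Thus the gap $\min H-P(f)$ contracts by the factor $7/8$, up to an additive $O((m+N)\nu)$. Since $P(f')\le\min H$, the same inequality gives

$$H(\xi^*)-\min H\le8\big(\min H-P(f)\big)+O((m+N)\nu).$$

Starting from $f=0$, the gap is $O(mU)$. Hence $O(J)$ updates suffice. ∎

### A.2 Validity of the Upper Bound

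The map $s\mapsto s_+$ is nondecreasing, 1-Lipschitz and positively homogeneous. So for any form $t(u)=\alpha u_i-\alpha'u_j$ with $\alpha,\alpha'\ge0$, and any vector $u$,

$$t(u_+)=\theta\,t(u)\qquad\text{for some }\theta\in[0,1].\tag{9}$$

The next lemma is the source of the second-order error.

**Lemma A.1.** *Let $s\le2^{3L}$, $a\in\partial\hat\psi(s)$, $t\in\mathbb R$ and $\xi,\tau\in[e^{-\delta},1]$. Put $X=(a-\psi'(t))(\tau t-\xi s)$.*

1. *If $s>s_0$, then $as-\hat\psi(s)\ge2\psi(s)$ and $X\le9L^2\delta^2\psi(s)$.*
2. *If $s\le s_0$, then $as-\hat\psi(s)\ge0$ and $X\le2L\,2^{-10L}$.*

*Proof.* In the first case, $a=\psi'(\tilde s)$ for some $\tilde s\in[e^{-\delta}s,e^\delta s]$, and $\hat\psi(s)\le2\psi(s)$. Hence $as-\hat\psi(s)\ge(Le^{-L\delta}-2)\psi(s)\ge2\psi(s)$.

If $t\ge e^\delta s$ or $t\le e^{-\delta}s$, the two factors of $X$ have opposite signs or one vanishes, so $X\le0$. Otherwise $|a-\psi'(t)|\le3L^2\delta s^{L-1}$ and $|\tau t-\xi s|\le3\delta s$.

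In the second case, $as\ge\hat\psi(s)$ follows from convexity and $\hat\psi(0)=0$. If $s<0$, then $a=0$ and $X\le0$. If $0\le s\le s_0$, then $0\le a\le\psi'(e^\delta s_0)$. In that case $X>0$ requires $0<t<e^\delta s_0$, and then $X\le L(e^\delta s_0)^L$. ∎

**Proof of Theorem 3.4.**

*Passing to an exact minimizer.* Let $\hat y$ minimize $G_w(y)+\sigma\sum_v|y_v-y_v'|/w_v$ on the box. Comparison with $y'$ gives $\sum_v|\hat y_v-y_v'|/w_v\le\delta^2$. In particular, $y'\ge(1-2\delta^2)\hat y$.

Put $\xi_e=\bar\xi_e(\hat y)\in[e^{-\delta},1]$ and $s_e=t_e(\hat y)/\xi_e\le2^{3L}$. The subgradients of $(t,\xi)\mapsto\xi\hat\psi(t/\xi)$ at a point with $t/\xi=s$ are the pairs $(a,\hat\psi(s)-as)$ with $a\in\partial\hat\psi(s)$.

By optimality of $\hat y$, there are therefore $a_e\in\partial\hat\psi(s_e)$ such that, with $c_e=a_es_e-\hat\psi(s_e)$,

$$b^\top h+\sum_e\big[a_et_e(h)-c_e\bar\xi_e(h)\big]-\sigma\sum_v\frac{h_v}{w_v}\ge0\tag{10}$$

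for all $h\ge0$ with $\hat y+h\le w$. The last term combines the slope $-2\sigma$ from (5) with a slope of at most $\sigma$ from the perturbation.

*Truncation.* For $\tau\in[e^{-\delta},1]$, take $h=(\tau y^*-\hat y)_+$ and let $S_\tau$ be its support. This $h$ is admissible in (10) because $y^*\le w$. On $S_\tau$ we have $y_v^*>0$, so the corresponding partial derivatives of $F$ vanish at $y^*$. Hence

$$b^\top h+\sum_e\psi'(t_e(y^*))\,t_e(h)=0.$$

Subtracting this from (10) gives

$$\sum_ec_e\bar\xi_e(h)+\sigma\sum_v\frac{h_v}{w_v}\le\sum_e\big(a_e-\psi'(t_e(y^*))\big)t_e(h).\tag{11}$$

Define weights that do not depend on $\tau$, and their total over $S_\tau$:

$$\lambda_v=\sigma+\sum_{e\ni v,\ s_e>s_0}\psi(s_e),\qquad\Lambda(\tau)=\sum_{v\in S_\tau}\lambda_v.$$

By Lemma A.1, the left side of (11) is at least $\sum_v\lambda_vh_v/w_v$.

On the right side, only constraints meeting $S_\tau$ contribute. By (9), $t_e(h)=\theta_e(\tau t_e(y^*)-\xi_es_e)$ with $\theta_e\in[0,1]$, so Lemma A.1 bounds each term. The terms with $s_e>s_0$ contribute at most $9L^2\delta^2\sum_{v\in S_\tau}(\lambda_v-\sigma)$. The others contribute at most $2L\,2^{-9L}\le\delta^2\sigma$, and nothing if $S_\tau$ is empty. Therefore

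$$\sum_v\lambda_v\frac{h_v}{w_v}\le9L^2\delta^2\Lambda(\tau).\tag{12}$$

*Decay of the level sets.* Put $\beta=20L^2\delta^2$. If $v\in S_{\tau-\beta}$, then

$$h_v\ge\beta y_v^*\ge\beta\hat y_v\ge\beta e^{-\delta}w_v\ge18L^2\delta^2w_v.$$

So (12) implies $\Lambda(\tau-\beta)\le\Lambda(\tau)/2$.

Apply this $5L^2$ times, starting from $\tau=1$. All levels remain in $[e^{-\delta},1]$. Since $\Lambda(1)\le2^{4L^2}$, we get $\Lambda(1-100L^4\delta^2)\le2^{-L^2}<\sigma$. Every weight is at least $\sigma$, so this level set is empty. Thus

$$(1+\kappa)y'\ge(1+L^5\delta^2)(1-2\delta^2)(1-100L^4\delta^2)\,y^*\ge y^*.\qquad∎$$

### A.3 Convergence of the Iteration

**Proof of Theorem 3.5.**

*Cost and feasibility.* Since $\kappa L^{12}=1/L$, all iterates satisfy $0<w^k\le2^{L+5}\mathbf 1$. Each $G_{w^k}$ has $O(mL^{10})$ hinges, with coefficients at most $2^{O(L^2)}$ in the coordinates $\xi$. Proposition 3.3 gives the stated cost. The output is feasible because $t_e\le K$.

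*The regularized optimizer.* Assume $\Delta^\circ\ge2^{-L}$. The function $K$ is sublinear, and $K(y)\ge2^{-L}\|y\|_\infty$ for $y\ge0$. Let $\Delta$ be the maximum of $-b^\top y/K(y)$ over nonzero $y\ge0$. Feasible points have $K\le m^{1/L}\le2$, so

$$\Delta^\circ/2\le\Delta\le\Delta^\circ\le2^{3L}.$$

Put $K^*=K(y^*)$ and $\Psi^*=\Psi(y^*)$. Minimizing $F$ along rays shows that $y^*$ attains $\Delta$ and that

$$K^*=(\Delta/L)^{1/(L-1)}\in[1/4,16],\qquad-b^\top y^*=\Delta K^*=L\Psi^*.$$

In particular, $\Psi^*\ge4^{-L}$ and $y^*\le w^0$. By Theorem 3.4, $y^*\le w^k$ for all $k$.

*A potential.* Suppose for contradiction that $-b^\top w^k/K(w^k)<\Delta/(32L)$ for every $k$. By scale invariance the same holds for every $y^k$. Since $r\le1+r^L$ for $r\ge0$, each of these vectors $y$ satisfies

$$-b^\top y\le\frac{\Psi^*}{32}\cdot\frac{K(y)}{K^*}\le\frac{\Psi^*+\Psi(y)}{32}.$$

Consequently,

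$$E(y):=F(y)+\Psi^*\ge\frac{31}{32}\big(\Psi(y)+\Psi^*\big).\tag{13}$$

We show that $E(w^k)$ nevertheless decreases geometrically.

*A comparison point.* Fix $w=w^k$ and put $\theta=\delta/2$. Let $\iota=1$ if $\Psi(w)\le\Psi^*/16$, and $\iota=0$ otherwise. Because $0\le y^*\le w$, the point

$$z=(1-\theta)w+\theta\iota y^*$$

lies in the box and has $\bar\xi_e(z)\ge1-\theta$. By sublinearity of $K$ and the mean value theorem,

$$
\begin{aligned}
S:=\sum_e\bar\xi_e(z)\,\psi\!\Big(\frac{t_e(z)}{\bar\xi_e(z)}\Big)
&\le(1-\theta)\Big(K(w)+\frac{\theta\iota}{1-\theta}K^*\Big)^L\\
&\le(1-\theta)\Psi(w)+\theta\iota LK^*\big(K(w)+\delta K^*\big)^{L-1}\\
&\le(1-\theta)\Psi(w)+\theta\iota L\Psi^*/2.
\end{aligned}
$$

The last step uses $(16^{-1/L}+\delta)^{L-1}\le1/2$. It follows that

$$b^\top z+S\le(1-\theta)F(w)-\theta\iota L\Psi^*/2.$$

If $\iota=1$, this gives $b^\top z+S+\Psi^*\le(1-\theta)E(w)$. If $\iota=0$, then (13) gives $F(w)\ge15\Psi^*/512$, so $F(w)\ge E(w)/36$. In both cases,

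$$b^\top z+S+\Psi^*\le(1-\delta/72)E(w),\qquad S\le2E(w).$$

*The errors.* For $s\le 2^{3L}$, linear interpolation gives

$$\psi(s)\le\hat\psi(s)\le(1+L^2\delta^2)\psi(s)+2^{-10L}.$$

Also $F\le G_w$ on the box, because $\bar\xi_e\le1$. Therefore

$$
\begin{aligned}
E(y^k)&\le G_w(z)+\delta^2\sigma+\Psi^*\\
&\le b^\top z+(1+L^2\delta^2)S+\Psi^*+m2^{-10L}+(2N+1)\sigma\\
&\le\big(1-\delta/72+3L^2\delta^2\big)E(w).
\end{aligned}
$$

The last step uses $E(w)\ge4^{-L}/2$. By (13) again,

$$E(w^{k+1})\le(1+\kappa)E(y^k)+\big((1+\kappa)^L-1\big)\Psi(y^k)\le(1+5L\kappa)E(y^k).$$

Since $L\kappa=L^{-3}\delta$, we conclude that $E(w^{k+1})\le(1-\delta/100)E(w^k)$.

Initially $E(w^0)\le2^{O(L^2)}$. After $L^{12}$ steps, $E\le2^{O(L^2)}e^{-L^3/100}$, which contradicts $E\ge4^{-L}/2$. So some iterate has ratio at least $\Delta/(32L)\ge\Delta^\circ/(64L)$. ∎

### A.4 From Approximation to High Accuracy

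**Proof of Theorem 3.1.**

*Removing signs.* Introduce two vectors $q^+,q^-\in[-W,W]^N$, standing for $q$ and $-q$. Replace each term $\phi(aq_i+a'q_j)$ by the average of

- $\phi(aq_i^++a'q_j^+)$ and $\phi(-aq_i^--a'q_j^-)$, if $aa'\le0$;
- $\phi(aq_i^+-a'q_j^-)$ and $\phi(-aq_i^-+a'q_j^+)$, if $aa'>0$.

The new objective equals $\Phi(q)$ at $(q,-q)$. By convexity, it is at least $\Phi((q^+-q^-)/2)$ everywhere. We may therefore assume that every argument in (3) has the form $\ell_e(q)=\alpha_eq_i-\alpha_e'q_j$ with $\alpha_e,\alpha_e'\in[0,W]$.

Take $L=\lceil C\log_2(mW/\varepsilon)\rceil$ for a large constant $C$, and put $\tau=2^{-L/2}$. Given $q$ with error $\Gamma=\Phi(q)-\min\Phi\ge\varepsilon$, we show how to decrease $\Phi$ by $\Gamma/(400L)$.

*Moving in one direction.* Put

$$\chi_e(t)=\phi_e(\ell_e(q)+t)-\phi_e(\ell_e(q)),\qquad T(y)=\sum_e\chi_e(\ell_e(y))=\Phi(q+y)-\Phi(q).$$

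Let $q+u$ be optimal. Convexity and $\chi_e(0)=0$ give $\chi_e(\theta t)+\chi_e((1-\theta)t)\le\chi_e(t)$ for $\theta\in[0,1]$. By (9),

$$T(u_+)+T(-u_-)\le T(u)=-\Gamma.$$

We run the construction below both for $\Phi$ at $q$ and for $\Phi(-\,\cdot\,)$ at $-q$. By symmetry, we may assume $T(u_+)\le-\Gamma/2$.

*Piecewise linear terms.* Let $\hat\chi_e$ interpolate $\chi_e$ at the $O(L)$ points $\pm\tau2^k$, $k\ge0$, needed to cover $[-3W^2,3W^2]$. On this range,

$$\chi_e(t)\le\hat\chi_e(t)\le\tfrac12\chi_e(2t)+2W\tau.\tag{14}$$

The first inequality is convexity. For the second, suppose $t$ lies between consecutive positive nodes $c$ and $2c$. The ratio $\chi_e(s)/s$ is nondecreasing, so its value at both nodes is at most $\chi_e(2t)/(2t)$. Hence $\hat\chi_e(t)\le\chi_e(2t)/2$. Negative nodes are symmetric, and for $|t|<\tau$ the Lipschitz bound suffices.

We can write

$$\hat\chi_e(\ell_e(y))=\hat\chi_e(0)+k_e\ell_e(y)+\sum_{a}\mu_a(\alpha_ay_i-\alpha_a'y_j-c_a)_+.$$

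Here $0\le\hat\chi_e(0)\le W\tau$ and $|k_e|\le W$. The sum has $O(L)$ hinges, with $c_a\ge\tau$, $\mu_a\ge0$ and $\sum_a\mu_a\le2W$. For negative nodes the roles of $i$ and $j$ are exchanged.

*The linear program.* Introduce a variable $z_a$ for every hinge of every term. Minimize

$$\sum_ek_e\ell_e(y)+\sum_a\mu_a(z_a-\alpha_a'y_j)$$

over $y,z\ge0$, subject to

$$\alpha_ay_i-z_a\le c_a,\qquad\alpha_a'y_j-z_a\le\tau,\qquad y_v\le W-q_v+\tau,\qquad z_a\le W^2.$$

All right-hand sides are at least $\tau$. Dividing by them gives an instance of (4) of size $O(mL)$ that satisfies its assumptions.

The point $y=u_+/2$, $z_a=\max(\alpha_a'y_j,\alpha_ay_i-c_a)$ is feasible. By (14),

$$\Delta^\circ\ge\Gamma/4-2mW\tau\ge\Gamma/5\ge2^{-L}.$$

Conversely, every feasible point has $z_a-\alpha_a'y_j\ge(\alpha_ay_i-\alpha_a'y_j-c_a)_+-\tau$. Its objective is therefore at least $T(y)-3mW\tau$.

Theorem 3.5 now returns $y$ with $T(y)\le-\Gamma/(320L)+3mW\tau$. Clipping $q+y$ to $[-W,W]^N$ changes $\Phi$ by at most $2mW^2\tau$. The net decrease is at least $\Gamma/(400L)$.

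Start from $q=0$, where $\Gamma=O(mW^3)$. In each round, keep the best of $q$ and the two candidates. After $O(L^2)$ rounds the error is at most $\varepsilon$. Theorem 3.5 and Fact 2.1 give the running time. ∎

## B Proofs of the Applications

**Proof of Corollary 3.2.**

(a) Apply Theorem 3.1 to $c^\top q+B\sum_e((Aq-b)_e)_+$ on the given box, with $B=(2NW^2+1)/\varepsilon$. The theorem's hypotheses hold after rescaling the objective and the accuracy. The output has penalized value at most $\mathrm{OPT}+\varepsilon$. Since $|c^\top q|\le NW^2$ on the box, its total violation is at most $\varepsilon$.

(b) Put $\mu=\varepsilon/(mW^2)$ and $B=2(2mW^2+1)/\varepsilon$. For $0\le f\le u$ and $q\in[-B,B]^N$, let

$$\mathcal L(f,q)=c^\top f+\tfrac\mu2\|f\|_2^2+q^\top(b-A^\top f).$$

Let $(f^\circ,q^\circ)$ be a saddle point. Then

$$c^\top f^\circ+B\|A^\top f^\circ-b\|_1\le\mathrm{OPT}+\varepsilon/2,$$

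so $f^\circ$ meets both requirements with $\varepsilon/2$.

The function $\Phi(q)=-\min_f\mathcal L(f,q)$ has the form (3), and the minimizer $f(q)$ is explicit. If $q$ is a $\zeta$-minimizer of $\Phi$, strong convexity in $f$ gives

$$\tfrac\mu2\|f(q)-f^\circ\|_2^2\le\mathcal L(f^\circ,q)+\Phi(q)\le\mathcal L(f^\circ,q^\circ)+\Phi(q)\le\zeta.$$

Return $f(q)$, with $\zeta$ a sufficiently high constant power of $\varepsilon/(mW)$.

(c) Let $N$ be the number of states. The optimal value $V^*$ is the pointwise least solution of $V(s)\ge r(s,a)+\gamma_{s,a}V(s')$. Apply (a) with accuracy $\zeta$ to minimize $\sum_sV(s)$, using a box of radius $2/(1-\gamma)$. The vector $V+\zeta/(1-\gamma)$ satisfies the inequalities exactly, so $V\ge V^*-\zeta/(1-\gamma)$. Together with $\sum_s V(s)\le\sum_s V^*(s)+\zeta$, this gives $\|V-V^*\|_\infty\le N\zeta/(1-\gamma)$. ∎

For the remaining proofs, let $d_G$ be the path metric of the spanner. Suppose $Q$ violates the edge constraints by a total of $V$. Then

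$$\tilde Q(z)=\min_{z'\in Z}\big(Q(z')+\eta d_G(z,z')\big)\tag{15}$$

satisfies all of them. Summing violations along a shortest path gives $Q-V\le\tilde Q\le Q$. Also $\min\tilde Q=\min Q$.

**Proof of Proposition 4.1.** We treat the upper bound, as the lower bound is symmetric. Maximize $R[Q]$ over $Q\in\mathbb R^Z$, subject to the Bellman inequalities and the edge constraints. Every function feasible for (1) restricts to a feasible point. Every feasible point is $c\eta$-Lipschitz on $Z$, and extends to the whole space by $x\mapsto\min_z(Q(z)+c\eta\, d(x,z))$. Hence

$$\overline R_\eta\le\mathrm{OPT}\le\overline R_{c\eta}.$$

A feasible $Q$ has oscillation at most $W^2$, so a single Bellman inequality gives $Q\le3W^2/(1-\gamma)$. Taking the pointwise maximum with $-W/(1-\gamma)$ preserves feasibility. We may thus restrict to a box of radius $3W^2/(1-\gamma)$.

Apply Corollary 3.2(a) with accuracy $\zeta$, and report $R^+=R[Q]+\zeta\ge\mathrm{OPT}$. Applying (15) and then subtracting $(M+1)\zeta/(1-\gamma)$ makes $Q$ satisfy all Bellman and edge constraints exactly. Therefore $R^+\le\mathrm{OPT}+O((M+1)\zeta/(1-\gamma))$. Choose $\zeta$ so that the last term is at most $\varepsilon$. ∎

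**Proof of Proposition 4.2.** For weights $\omega\in\mathbb R^n$ that depend only on the points, put

$$h(\omega)=\max_{Q\in\mathcal Q}\big|R[Q]-\omega^\top DQ\big|+\rho\|\omega\|_2.$$

By the sub-Gaussian tail bound, $\omega^\top r\pm h(\omega)$ is a $(1-\alpha)$-confidence interval.

Let $Q_\lambda$ attain

$$g(\lambda)=\max_{Q\in\mathcal Q}\Big(R[Q]-\frac\lambda2\|DQ\|_2^2\Big),$$

and put $\omega_\lambda=\lambda DQ_\lambda$. First-order optimality and the symmetry of $\mathcal Q$ give

$$h(\omega_\lambda)=g(\lambda)-\frac{\|\omega_\lambda\|_2^2}{2\lambda}+\rho\|\omega_\lambda\|_2\le g(\lambda)+\frac{\lambda\rho^2}2.$$

By Lagrange duality, the minimum of the right side over $\lambda\ge0$ is $\Omega(\rho)$, attained at some $\lambda\le2W/\rho^2$. The function $g$ is nonnegative and nonincreasing. So among $O(\log(W/\varepsilon))$ values $\lambda=2^k\varepsilon/\rho^2$, $k\ge0$, one makes the right side at most $2\Omega(\rho)+\varepsilon/2$.

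On the box, the objective defining $g$ is $(1+4\lambda nW)$-Lipschitz in the uniform norm. By (15), penalizing edge violations with any larger weight is exact. After the quadratics are continued linearly outside $[-2W,2W]$, the negative of the penalized objective has the form (3).

A $\zeta$-minimizer determines $g(\lambda)$ within $\zeta$. By strong convexity in $DQ$, it determines $\omega_\lambda$ within $\sqrt{2\lambda\zeta}$. Since $h$ is $(2W\sqrt n+\rho)$-Lipschitz, polynomially small $\zeta$ gives weights and a valid half-length of at most $2\Omega(\rho)+\varepsilon$.

For the lower bound, let $Q$ attain $\Omega(\varsigma/2)$. The Gaussian laws of the rewards under $Q$ and $-Q$ have total variation distance at most $0.4$. Under either law, a valid interval therefore contains both $\pm R[Q]$ with probability at least $1-2\alpha-0.4\ge0.4$. Finally, scaling gives $\Omega(\varsigma/2)\ge\varsigma\,\Omega(\rho)/(2\rho)$. ∎
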